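# The capacity of local learning for noisy correlated memories, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kropff (2007) argued that correlated memories can be stored by modulating a Hebbian rule with the popularity of the pre-synaptic neuron, provided that neurons are statistically independent. We remove independence and optimize over all *local* rules, in which each synapse is an arbitrary function of the activity histories of its two neurons. Patterns are independent draws from an arbitrary distribution on $N$ binary neurons, perturbed by a fixed amount of independent noise. Retrieval means a correct response to a cue in one update, with a margin larger than any single synapse.

For popularities bounded away from 0 and 1, we determine the best capacity up to powers of $\log N$ and a constant factor in the tolerated error. It is set by how nearly equidistant the patterns can be made by weighting their features, and a Hebbian rule with a signed pre-synaptic modulation attains it. For popularities $1/2$, exact cues and a fourth moment condition, the capacity is given to the same accuracy by $\mathbf 1^{\top}(R\circ R)^{-1}\mathbf 1$, where $R\circ R$ is the matrix of squared correlations between neurons.

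We apply this to patterns that fall into two categories. If all neurons are equally selective for category, no local rule stores more than $O(\log^5N)$ patterns, while unrestricted weights store order $N/\log N$. With two levels of selectivity, local rules also store order $N/\log N$, but only by using anti-Hebbian synapses.

## 1 Introduction

An autoassociative network recalls a pattern of activity from a cue, using traces left in its recurrent synapses (Hopfield, 1982). The model is attractive as biology because each synapse needs to observe only the two neurons it connects (Hebb, 1949). For independent random patterns this restriction costs little. The contents of semantic memory, however, are far from random: some features are shared by many concepts, and features come in correlated groups (McRae et al., 2005).

Kropff and Treves (2007) and Kropff (2007) addressed the first of these two facts. They used the *popularity* of the pre-synaptic neuron as a learning threshold. The second paper added a popularity-dependent factor $g_j$ to the weights, and proposed that this restores a nearly optimal capacity for any distribution of patterns. A related pre-synaptic normalization is due to Minai (1997). The mean field analysis behind the proposal assumes that different neurons are independent. It leaves open what happens when features are correlated, and whether another local rule could succeed where a modulated one fails.

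Other work on correlated patterns mostly fixes the rule and the ensemble (Löwe, 1998; Negri et al., 2023; Stojnic, 2026; Callegaris and Kabashima, 2026). Optimization over local rules has been carried out for additive rules or independent neurons (Dayan and Willshaw, 1991; Palm, 1992; Knoblauch, 2011). With correlations, rules have been compared by simulation (Lansner et al., 2026). Abu-Mostafa (1988) bounded local learning in terms of connectivity and entropy. We know of no earlier characterization of the capacity of general local rules for general distributions.

We give such a characterization, up to logarithmic factors, for slightly noisy patterns and one-step retrieval with a margin. The upper bound holds for all popularities, and it matches the lower bound when popularities are bounded away from 0 and 1. In this setting the proposal of Kropff (2007) is right about the form of the rule: a suitable pre-synaptic modulation is nearly as good as anything local. But the capacity it reaches can be far below that of unrestricted weights.

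In Section 2 we define the model and state the two main theorems. In Section 3 we prove them. In Section 4 we obtain a closed formula and apply it to memories organized in categories.

## 2 The model

We consider $N\ge2$ fully connected neurons without self-connections. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Patterns.** A *clean pattern* $\zeta\in\{0,1\}^N$ is drawn from an arbitrary distribution, with popularities $a_j=P(\zeta_j=1)\in(0,1)$. Each neuron is then independently *redrawn* with probability $\varepsilon>0$, which means that its value is replaced by an independent Bernoulli$(a_j)$ variable. The result is a pattern $\xi$ with the same popularities. Write $v_j=a_j(1-a_j)$ and $v_{\min}=\min_jv_j$. Given $\zeta$, the neurons are independent, and

$$\min_{b=0,1}P(\xi_j=b\mid\zeta)\ \ge\ \operatorname{Var}(\xi_j\mid\zeta)\ \ge\ \varepsilon v_j. \tag{1}$$

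The network stores $p$ independent patterns $\xi^1,\dots,\xi^p$. The *history* of neuron $j$ is $\boldsymbol\xi_j=(\xi_j^1,\dots,\xi_j^p)$, and we put $s_i^\mu=2\xi_i^\mu-1$.

**Cues.** A cue for $\xi$ is a state $\sigma_j=\chi_j(\xi_j)$. The random maps $\chi_j:\{0,1\}\to\{0,1\}$ have any fixed joint law, independent of the patterns and their noise. This includes random flips, occlusions and the exact cue $\sigma=\xi$.

**Local rules.** A local rule produces fields

$$h_i(\sigma)=\sum_{j\ne i}\phi_{ij}(\sigma_j;\boldsymbol\xi_i,\boldsymbol\xi_j)-U_i\big((\sigma_j)_{j\ne i};\boldsymbol\xi_i\big). \tag{2}$$

The usual case is $\phi_{ij}=J_{ij}\sigma_j$. The functions $\phi_{ij}$ and $U_i$ are arbitrary, and may be designed with full knowledge of the distributions. Synapses may therefore be nonlinear, discrete or sensitive to the order of presentation. The threshold may include any pre-wired inhibition driven by the cue.

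**Retrieval.** Let $M_i(\sigma)$ be the maximum of $|\phi_{ij}(\sigma_j;\cdot,\cdot)|$ over $j\neq i$ and over all histories. Neuron $i$ *retrieves* pattern $\mu$ from its cue $\sigma$ if

$$s_i^\mu h_i(\sigma)>M_i(\sigma). \tag{3}$$

Probabilities of retrieval refer to the patterns, the cue and a uniformly chosen $\mu$.

The margin in Eq. 3 is automatic for a sigmoidal neuron with weak synapses. If the output is $(1+e^{-\beta h_i})^{-1}$ and $\beta M_i\le1$, then an output within $1/4$ of the target implies Eq. 3.

**Equidistance.** A *modulation* $g$ assigns two real numbers $g_j(0),g_j(1)$, of either sign, to each neuron. Given a pattern $\xi$ and its cue $\sigma$, the dissimilarity of another pattern $u$ is

$$\Delta(u)=\sum_jg_j(\sigma_j)(\xi_j-u_j). \tag{4}$$

For an exact cue this is a weighted count of the features that distinguish $\xi$ from $u$, as in the contrast model of Tversky (1977). Let $u$ be an independent pattern, and define

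$$I_g(\xi,\sigma)=\inf_{t>0}E_u\min\Big\{1,\Big(\frac{\Delta(u)}t-1\Big)^2\Big\},$$

$$D_\delta=\sup\big\{D>0:\ P(I_g\le1/D)\ge1-\delta\ \text{ for some }g\big\}. \tag{5}$$

Thus $I_g$ is small when nearly all other patterns lie at nearly the same positive distance from $\xi$. It extends the information index $I_f$ of Kropff and Treves (2007). Indeed, for independent neurons, exact cues and $g_j(\sigma_j)=\sigma_j$, the variance of $\Delta(u)$ is $\sum_j\xi_ja_j(1-a_j)$, which is $I_f$ times the number of active neurons.

Throughout, $0<\delta\le1/2$ and $L=\log(N/(\varepsilon\delta))$.

**Theorem 1.** *Suppose that, under some local rule storing $p$ patterns, some neuron $i$ fails to retrieve with probability at most $c\,\delta\varepsilon v_i$. Then*

$$p\,v_i\le C\,\varepsilon^{-4}\delta^{-3}L^5\,D_\delta .$$

The rule that approaches this bound has $U_i=0$ and

$$\phi_{ij}=g_j(\sigma_j)\,[Q_{ij}]_{b_j},\qquad Q_{ij}=\sum_{\mu=1}^ps_i^\mu(\xi_j^\mu-\hat a_j)-B_{ij}. \tag{6}$$

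Here $[\,\cdot\,]_b$ denotes saturation at $\pm b$. The learning thresholds $\hat a_j$, the baselines $B_{ij}$ and the levels $b_j$ are fixed before learning.

**Theorem 2.** *Suppose that $p+L/v_{\min}\le c\,\varepsilon\delta D_\delta/L$. Then for some rule of the form of Eq. 6, all $N$ neurons retrieve simultaneously with probability at least $1-2\delta$.*

Letting $\delta$ tend slowly to zero in both theorems gives the following.

**Corollary.** *Fix $\varepsilon$, let $N\to\infty$, and keep the popularities bounded away from 0 and 1. Suppose that local rules storing $p\gg\log^7N$ patterns retrieve, even at a single neuron, with probability tending to 1. Then at any load $o(p/\log^6N)$, Eq. 6 can retrieve on all neurons with probability tending to 1.*

## 3 Analysis of the stability of retrieval

### 3.1 The modulated rule

*Proof of Theorem 2.* Put $D=D_\delta/2$ and choose $g$ with $P(I_g\le1/D)\ge1-\delta$. Draw two auxiliary samples of $p$ independent patterns each, $\tilde\xi^\mu$ and $\check\xi^\mu$, and set

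$$\hat a=\frac1p\sum_\mu\check\xi^\mu,\qquad B_{ij}=\sum_\mu\tilde s_i^\mu(\tilde\xi_j^\mu-\hat a_j),\qquad b_j=C_1\sqrt{L(pv_j+L)},$$

where $\tilde s_i^\mu=2\tilde\xi_i^\mu-1$. We bound the failure probability averaged over these samples, so some fixed choice of them does as well. By symmetry it suffices to retrieve pattern 1.

*Saturation.* By Bernstein's inequality, $p|\hat a_j-a_j|\le C(pv_j+L)$ for all $j$, except with probability $\delta/4$. Given $\hat a$, the trace $Q_{ij}$ is a sum of $p$ independent centered terms bounded by 2. Their total variance is at most $2p(v_j+(\hat a_j-a_j)^2)$. A second application of Bernstein's inequality, with $C_1$ large, gives $|Q_{ij}|\le b_j$ for all $i$ and $j$, including $i=j$. The two exceptional events have total probability at most $\delta/2$.

*Single synapses.* Fix $(\xi^1,\sigma)$ with $I_g\le1/D$. Choose $t>0$ such that $X(u)=t-\Delta(u)$ satisfies

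$$E_u\min\{1,X(u)^2/t^2\}\le2/D .$$

Given the other coordinates of $u$, one of the two values of $u_j$ makes $|X|\ge|g_j(\sigma_j)|/2$. Eq. 1 therefore gives

$$\varepsilon v_j\min\{1,g_j(\sigma_j)^2/(4t^2)\}\le2/D .$$

The hypothesis ensures $\varepsilon v_jD>2$, so $g_j(\sigma_j)^2\le8t^2/(\varepsilon v_jD)$. For small enough $c$, the hypothesis then yields

$$|g_j(\sigma_j)|\,b_j\le t/4\quad\text{for all }j. \tag{7}$$

*Signal and noise.* Since $X$ is affine,

$$\sum_{j=1}^Ng_j(\sigma_j)Q_{ij}=\sum_\mu\Big[s_i^\mu\big(X(\xi^\mu)-X(\hat a)\big)-\tilde s_i^\mu\big(X(\tilde\xi^\mu)-X(\hat a)\big)\Big]. \tag{8}$$

Let $\Sigma$ be the sum of $X^2$ over the $3p-1$ patterns other than $\xi^1$. For $\theta<1$, Markov's inequality applied to the truncated squares gives $P(\Sigma>\theta t^2)\le6p/(\theta D)$.

By convexity, $pX(\hat a)^2\le\sum_\mu X(\check\xi^\mu)^2$. Since $X(\xi^1)=t$, the first term of Eq. 8 is within $3\sqrt\Sigma$ of $s_i^1t$. The squares of the other terms add up to at most $12\Sigma$. Each of these terms changes sign when $\xi^\mu$ and $\tilde\xi^\mu$ are exchanged, and this exchange preserves both $\Sigma$ and the joint law. By Hoeffding's inequality, the probability that $\Sigma\le\theta t^2$ and their sum exceeds $t/8$ in modulus is at most $2e^{-1/(1536\theta)}$.

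Choose $\theta=c'/L$ so that this is at most $\delta/(4N)$ and $3\sqrt\theta\le1/8$. Then choose $c$ so that $6p/(\theta D)\le\delta/4$. Outside events of total probability $2\delta$, no synapse saturates, and $s_i^1$ times Eq. 8 is at least $3t/4$ for every $i$. By Eq. 7, removing the term $j=i$ costs at most $t/4$, and $M_i(\sigma)\le t/4$. Hence Eq. 3 holds for all $i$. ∎

### 3.2 Two inequalities for polynomials

For a general rule, a computation of variances does not settle the question, because the variance may come from rare sets of patterns. We need to compare the field with its fluctuations at a *typical* set of patterns.

Lemma 1 below is a variant of recent sensitivity bounds. The use of commutators with projections onto low-degree polynomials is adapted from the proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026), and influence bounds for rational functions appear in Grebennikov (2026). Lemma 2 is a discrete counterpart of Gaussian local hyperconcentration (O'Donnell et al., 2021; Kelley and Meka, 2022). See Kane (2014) and Chang et al. (2026) for related arguments on the cube. We prove both lemmas in full.

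Let $\omega$ be uniform on $\{\pm1\}^n$, and let $\hat f(T)$ denote Fourier–Walsh coefficients.

**Lemma 1.** *Let $V$ be a polynomial of degree at most $d\ge1$ with values in a Euclidean space. Let $\omega'$ be obtained from $\omega$ by resampling each coordinate independently with probability $\eta$. Then*

$$E\,\frac{|V(\omega)-V(\omega')|^2}{1+|V(\omega)|^2+|V(\omega')|^2}\le Cd\sqrt\eta\,\log(e+\operatorname{Var}V),$$

*where $\operatorname{Var}V=E|V-EV|^2$.*

*Proof.* First let $V=f$ be real. For $t\ge1$ put $r=t/(f+\mathrm it)$, so that $|r|\le1$. Let functions act on $L^2(\{\pm1\}^n)$ by multiplication, and let $\Pi_k$ be the projection onto degrees at most $k$.

The operator $(1-\Pi_k)f\Pi_k$ annihilates every character whose degree is outside $(k-d,k]$. The commutator $[\Pi_k,f]$ therefore has rank at most $2m_k$, where $m_k=\sum_{k-d<l\le k}\binom nl$. The same holds for

$$[\Pi_k,r]=-t^{-1}r\,[\Pi_k,f]\,r .$$

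This commutator consists of two off-diagonal blocks of norm at most 1. Its squared Hilbert–Schmidt norm is thus at most $2m_k$.

In the basis of characters, its $(T,T')$ entry has modulus $|\hat r(T\triangle T')|$ if exactly one of $|T|,|T'|$ is at most $k$, and vanishes otherwise. Summing over $k\ge0$ and using $\sum_km_k=d2^n$, we get

$$\sum_A|\hat r(A)|^2\sum_T\big|\,|T\triangle A|-|T|\,\big|\le2d\,2^n .$$

For uniform $T$, the difference $|T\triangle A|-|T|$ is a sum of $|A|$ independent signs, whose mean modulus is at least $\sqrt{|A|/3}$. Hence $\sum_A\sqrt{|A|}\,|\hat r(A)|^2\le4d$, and

$$E|r(\omega)-r(\omega')|^2\le2\sum_A\min\{1,\eta|A|\}\,|\hat r(A)|^2\le8d\sqrt\eta .$$

Write $f=f(\omega)$ and $f'=f(\omega')$. The left side is also at most $E(f-f')^2/t^2\le2\eta d\operatorname{Var}f/t^2$. So it is at most $8d\sqrt\eta\min\{1,\operatorname{Var}f/t^2\}$. On the other hand,

$$\int_1^\infty|r(\omega)-r(\omega')|^2\,\frac{dt}t\ \ge\ \int_1^\infty\frac{(f-f')^2\,t\,dt}{(t^2+f^2+f'^2)^2}=\frac{(f-f')^2}{2(1+f^2+f'^2)} .$$

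Taking expectations proves the real case.

In general, apply the real case to $f=\langle G,V\rangle$ with $G$ a standard Gaussian vector, and average over $G$. On the right use Jensen's inequality. On the left use $E_G[X^2/Y]\ge(E_G|X|)^2/E_GY$, which loses a factor $2/\pi$. ∎

Write $\partial_\nu f(\omega)$ for the change of $f$ when coordinate $\nu$ is flipped.

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $d\ge1$. Let $S$ contain each coordinate independently with probability $\eta\le1/2$, independently of $\omega$. Then*

$$E\min\Big\{1,\sum_{\nu\in S}\frac{(\partial_\nu f)^2}{1+f^2}\Big\}\le Cd^{3/2}\sqrt\eta\,\log(e+\operatorname{Var}f).$$

*Proof.* Given $S$ and the coordinates outside $S$, let $\varphi$ be the restriction of $f$ to $\{\pm1\}^S$. Put

$$Z=1+\|\varphi\|_2^2,\qquad \bar k=\frac1Z\sum_{T\subseteq S}|T|\,\hat\varphi(T)^2 .$$

We first bound $E\bar k$. Place each element of $S$ in a set $S_1$ with probability $\theta=1/(12d)$, and let $S_0=S\setminus S_1$. Regard $f$ as a polynomial $V$ in the coordinates outside $S_0$, with values in $L^2(\{\pm1\}^{S_0})$. Then $\operatorname{Var}V\le\operatorname{Var}f$.

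Given $S_0$, the set $S_1$ contains each remaining coordinate independently, with a common probability at most $2\eta\theta$. Let $V'$ be the value of $V$ after resampling the coordinates in $S_1$. Lemma 1 gives

$$E\,\frac{|V-V'|^2}{1+|V|^2+|V'|^2}\le Cd\sqrt{\eta\theta}\,\log(e+\operatorname{Var}f). \tag{9}$$

Now condition on $S$, $S_1$ and the coordinates outside $S$. By Cauchy–Schwarz, the conditional mean of the fraction is at least $(E|V-V'|)^2/(2Z)$. Split $V=V_0+V_1+V_{\ge2}$ by degree in the coordinates of $S_1$. Jensen's inequality and the bound $E|V_1|^4\le3(E|V_1|^2)^2$ give

$$E|V-V'|\ge E|V-V_0|\ge\|V_1\|_2/\sqrt3-\|V_{\ge2}\|_2 .$$

Consequently $(E|V-V'|)^2\ge\|V_1\|_2^2/6-\|V_{\ge2}\|_2^2$.

These two squared norms are the sums of $\hat\varphi(T)^2$ over $|T\cap S_1|=1$ and over $|T\cap S_1|\ge2$. For $|T|\le d$, the first event has probability at least $11\theta|T|/12$, and the second at most $\theta|T|/24$. Averaging over $S_1$ shows that the left side of Eq. 9 is at least $\theta E\bar k/18$. Therefore

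$$E\bar k\le Cd^{3/2}\sqrt\eta\,\log(e+\operatorname{Var}f).$$

Finally, fix the restriction. We have $\operatorname{Var}\varphi\le\bar kZ$ and, at every point,

$$Z\le2(1+\varphi^2)+2(\varphi-E\varphi)^2+\operatorname{Var}\varphi .$$

So $1+\varphi^2\ge Z/4$ except with probability $6\bar k$. Also $E\sum_{\nu\in S}(\partial_\nu\varphi)^2=4\bar kZ$. The expectation in the lemma is thus at most $22\,E\bar k$. ∎

### 3.3 The mean field of a local rule

Averaging over the noise makes the field of any local rule close to a polynomial of logarithmic degree in the clean patterns. Lemma 2 then limits the effect of replacing one pattern.

**Lemma 3.** *Let $z=(z^\nu)_\nu$ be a finite family of independent clean patterns, with noisy versions $\xi^\nu$. Let*

$$F(z)=\mathrm{const}+\sum_{j=1}^NE\big[\psi_j\big((\xi_j^\nu)_\nu\big)\mid z\big],\qquad|\psi_j|\le1 .$$

*Write $z^{\nu\to\zeta}$ for the family with $z^\nu$ replaced by an independent clean pattern $\zeta$, and put*

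$$\Gamma(z)=\sum_\nu E_\zeta\min\Big\{1,\frac{(F(z^{\nu\to\zeta})-F(z))^2}{1+F(z)^2}\Big\}.$$

*For $0<\gamma\le1/2$ and $K=\varepsilon^{-3}\gamma^{-2}\log^5(N/(\varepsilon\gamma))$, we have $P(\Gamma>K)\le C\gamma$.*

*Proof.* Draw two clean patterns for each $\nu$. Let a uniform sign $\omega_\nu$ decide which is $z^\nu$ and which is its replacement $\zeta^\nu$. Given the pairs, $F$ is a function of $\omega$, and flipping $\omega_\nu$ performs the replacement.

Let $F_j$ be the $j$th summand. Condition on the set of patterns in which neuron $j$ is redrawn, and on the redrawn values. Then $\psi_j$ is a function of $\omega$, bounded by 1, that ignores the coordinates in that set. The set misses a given $T$ with probability $(1-\varepsilon)^{|T|}$, so Cauchy–Schwarz gives

$$\hat F_j(T)^2\le e^{-\varepsilon|T|}\,E\,\hat\psi_j(T)^2 .$$

By Parseval's identity and the triangle inequality,

$$\sum_{T\ne\emptyset}e^{\varepsilon|T|}\hat F(T)^2\le N^2 .$$

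Split $F=f+f_>$ into the parts of degree at most and above $d=\lceil6\varepsilon^{-1}\log(N/(\varepsilon\gamma))\rceil$. Then $\operatorname{Var}f\le N^2$. Since $ke^{-\varepsilon k}\le(2/\varepsilon)e^{-\varepsilon k/2}$, we also have $\sum_T|T|\hat f_>(T)^2\le\gamma$. In particular $|f_>|\le1$ except with probability $\gamma$. Where $|f_>|\le1$,

$$Y_\nu:=\min\Big\{1,\frac{(\partial_\nu F)^2}{1+F^2}\Big\}\le6\,\frac{(\partial_\nu f)^2}{1+f^2}+2(\partial_\nu f_>)^2 .$$

Lemma 2 with $\eta=1/K$ now gives $E\min\{1,\sum_{\nu\in S}Y_\nu\}\le C\gamma$.

Average over the pairs and condition on $z$ instead. The variables $\mathbf 1_{\nu\in S}Y_\nu$ are then independent, lie in $[0,1]$ and have total mean $\Gamma(z)/K$. Using $\min\{1,y\}\ge1-e^{-y}$, and $e^{-y}\le1-y/2$ on $[0,1]$, we obtain

$$E\Big[\min\Big\{1,\sum_{\nu\in S}Y_\nu\Big\}\Bigm|z\Big]\ge1-e^{-\Gamma(z)/(2K)} .$$

The right side exceeds $1/3$ when $\Gamma>K$. ∎

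The next lemma is where the margin in Eq. 3 is used.

**Lemma 4.** *Let $W$ be a constant plus a sum of independent variables of modulus at most 1, with mean $F$ and variance $\tau^2$. If $P(W\le1)\le10^{-4}$, then $F\ge1/2$ and $\tau\le36F$.*

*Proof.* Put $Y=W-F$. If $\tau\le1/4$, then $P(Y\le1/2)\ge3/4$. This event meets $\{W>1\}$, so $F\ge1/2$.

If $\tau>1/4$, then $EY^4\le3\tau^4+4\tau^2\le67\tau^4$, and Hölder's inequality gives $E|Y|\ge\tau/9$. The negative part of $Y$ thus has mean at least $\tau/18$. By Cauchy–Schwarz, $P(Y<-\tau/36)\ge36^{-2}>10^{-4}$. Hence $F\ge1+\tau/36$. ∎

### 3.4 Extracting a modulation from a local rule

The modulation will be read off from the change in the field when two stored patterns exchange places.

*Proof of Theorem 1.* Let $\gamma=c\delta$, so that neuron $i$ fails with probability at most $\gamma\varepsilon v_i$. Put $n=\varepsilon pv_i/2$. Since $D_\delta\ge1$, we may assume $n\ge10$. There are finitely many configurations, so we may add a tiny constant to $M_i$ without changing when Eq. 3 holds. Thus we may assume $M=M_i(\sigma)>0$.

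*Step 1: separating neuron $i$ from its inputs.* For $y=0,1$, let $\mathcal P_y$ be the set of positions $\mu$ at which neuron $i$ was redrawn and received the value $y$. Let $\mathcal P=\mathcal P_0\cup\mathcal P_1$. Condition on these two sets and on all patterns outside $\mathcal P$.

Each $|\mathcal P_y|$ is binomial with mean at least $2n$. By Chebyshev's inequality, both are at least $n$ with probability at least $1-4/n\ge0.6$. The sum over $\mu$ of the conditional failure probabilities has mean at most $2n\gamma$, so it is at most $4n\gamma$ with probability at least $1/2$. Fix an outcome with both properties.

The history of $i$ is now fixed, and the failure probability averaged over either $\mathcal P_y$ is at most $4\gamma$. On the neurons $j\ne i$, the patterns in $\mathcal P$ are still independent and have their original law. Below, placing a pattern at a position affects only these neurons.

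*Step 2: the response to a stored pattern is stable.* Let $z=(z^\nu)_{\nu\in\mathcal P}$ be independent clean patterns, and let $(\xi,\sigma)$ be an independent pattern with its cue. For $\mu\in\mathcal P$, place $\xi$ at position $\mu$ and noisy versions of the $z^\nu$ at the other positions of $\mathcal P$. Put

$$W_\mu=s_i^\mu h_i(\sigma)/M .$$

Let $F_\mu$ and $\tau_\mu^2$ be the mean and variance of $W_\mu$ given $(\xi,\sigma,z)$. Under this conditioning $W_\mu$ is a sum as in Lemma 4. For fixed $(\xi,\sigma)$, the function $F_\mu$ is as in Lemma 3; call the corresponding quantity $\Gamma_\mu$. Take $\mu$ uniform in either $\mathcal P_y$. By Markov's inequality and these two lemmas, with probability at least $1-C\gamma$,

$$F_\mu\ge1/2,\qquad\tau_\mu\le36F_\mu,\qquad\Gamma_\mu\le K. \tag{10}$$

For $\nu\in\mathcal P\setminus\{\mu\}$, let $H_{\mu\nu}(u)$ be the conditional mean of $W_\mu$ when, in addition, the noisy pattern at position $\nu$ equals $u$. By locality it is affine:

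$$H_{\mu\nu}(u)=\mathrm{const}+\sum_{j\neq i}\alpha_{\nu j}u_j .$$

Given $(\xi,\sigma,z)$, the noisy patterns $\xi^\nu$ are independent. Eq. 1 and Bessel's inequality give

$$\varepsilon\sum_\nu\sum_j\alpha_{\nu j}^2v_j\le\sum_\nu\operatorname{Var}\big(H_{\mu\nu}(\xi^\nu)\mid\xi,\sigma,z\big)\le\tau_\mu^2. \tag{11}$$

Now let $u$ be a fresh pattern, with clean version $\zeta$. Given $\zeta$, the mean of $H_{\mu\nu}(u)$ is $F_\mu(z^{\nu\to\zeta})$. Its conditional variance, averaged over $\zeta$, is at most $\sum_j\alpha_{\nu j}^2v_j$. When Eq. 10 holds, define

$$e_{\mu\nu}=E_u\min\Big\{1,\Big(\frac{H_{\mu\nu}(u)}{F_\mu}-1\Big)^2\Big\}.$$

Split $H_{\mu\nu}(u)-F_\mu$ at $F_\mu(z^{\nu\to\zeta})$, and use Eq. 11 together with $1+F_\mu^2\le5F_\mu^2$. This gives

$$\sum_{\nu\ne\mu}e_{\mu\nu}\le10\,\Gamma_\mu+\frac{2\tau_\mu^2}{\varepsilon F_\mu^2}\le CK. \tag{12}$$

*Step 3: exchanging two patterns.* Choose $\mu\in\mathcal P_1$ and $\nu\in\mathcal P_0$ uniformly and independently. By Eqs. 10 and 12 and Markov's inequality, with probability at least $1-C\gamma$,

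$$F_\mu>0,\qquad F_\nu>0,\qquad e_{\mu\nu}+e_{\nu\mu}\le\frac{CK}{\gamma n}. \tag{13}$$

Let $\bar\phi_j(b;y,y')$ be the mean of $\phi_{ij}(b;\boldsymbol\xi_i,\boldsymbol\xi_j)$ when $\xi_j^\mu=y$, $\xi_j^\nu=y'$, and the remaining positions of $\mathcal P$ hold noisy versions of $z$. Define $g_i=0$ and

$$g_j(b)=\bar\phi_j(b;1,0)-\bar\phi_j(b;0,1)\qquad(j\ne i). \tag{14}$$

This modulation depends on $(\mu,\nu,z)$, but not on $(\xi,\sigma)$.

The mean field with $\xi$ at $\mu$ and $u$ at $\nu$ is $MH_{\mu\nu}(u)$. With the two patterns exchanged it is $-MH_{\nu\mu}(u)$. The threshold is the same in both cases, so

$$M\big(H_{\mu\nu}(u)+H_{\nu\mu}(u)\big)=\sum_{j\ne i}\big[\bar\phi_j(\sigma_j;\xi_j,u_j)-\bar\phi_j(\sigma_j;u_j,\xi_j)\big]=\sum_jg_j(\sigma_j)(\xi_j-u_j).$$

The right side is $\Delta(u)$. Take $t=M(F_\mu+F_\nu)$. When Eq. 13 holds, $\Delta(u)/t-1$ is a convex combination of $H_{\mu\nu}(u)/F_\mu-1$ and $H_{\nu\mu}(u)/F_\nu-1$. Therefore $I_g(\xi,\sigma)\le e_{\mu\nu}+e_{\nu\mu}$.

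By averaging, there is a fixed $(\mu,\nu,z)$ for which Eq. 13 has probability at least $1-C\gamma\ge1-\delta$ over $(\xi,\sigma)$. The corresponding $g$ shows that

$$D_\delta\ge\frac{\gamma n}{CK}\ge c\,\varepsilon^4\delta^3\,\frac{pv_i}{L^5}. \qquad ∎$$

## 4 The storage of memories with correlated features

From now on cues are exact, so that retrieval on all neurons makes the pattern a fixed point. Put $x_j=(\xi_j-a_j)/\sqrt{v_j}$, let $R=E\,xx^\top$, and let $R\circ R$ have entries $R_{jk}^2$. By Eq. 1, $R$ is positive definite, and hence so is $R\circ R$. Define

$$N_{\rm eff}=\mathbf 1^\top(R\circ R)^{-1}\mathbf 1=\max_{w\ne0}\frac{(\sum_jw_j)^2}{w^\top(R\circ R)w}\ \ge1. \tag{15}$$

This is the magnitude of the matrix $R\circ R$ in the sense of Leinster (2013).

**Theorem 3.** *Let cues be exact.*

*(a) Suppose that $\|W\|_4\le\kappa\|W\|_2$ for every affine function $W$ of $\xi$. Then $D_\delta\le C_\kappa N_{\rm eff}$ for $\delta\le c_\kappa$, where the constants depend only on $\kappa$.*

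*(b) Suppose that all $a_j=1/2$. Then $D_\delta\ge\delta N_{\rm eff}$. This is achieved by $g_j(\sigma_j)=2w_j(2\sigma_j-1)$ with $w=(R\circ R)^{-1}\mathbf 1$.*

*Proof.* Any modulation can be written as $\sqrt{v_j}\,g_j(\xi_j)=w_jx_j+w_j'$. Let $\Lambda(\xi)$ and $\tau(\xi)^2$ be the mean and variance of $\Delta(u)$ over $u$. Then $\Lambda=\sum_j(w_jx_j^2+w_j'x_j)$ is affine in the binary vector $\xi$, and $\tau^2$ is a sum of squares of affine functions. Moreover,

$$E\Lambda=\sum_jw_j,\qquad E\tau^2=w^\top(R\circ R)w+w'^\top Rw' .$$

In case (b), $w'=0$ and $x_j^2=1$, so $\Lambda=E\tau^2=N_{\rm eff}$. Taking $t=N_{\rm eff}$ gives $EI_g\le1/N_{\rm eff}$, and Markov's inequality finishes the proof.

For (a), put $q=1/(2\kappa^4)$. By the Paley–Zygmund inequality, any $W$ with $\|W\|_4\le\kappa\|W\|_2$ satisfies

$$P(|W|\ge\|W\|_2/2)\ge q. \tag{16}$$

This applies to affine functions and, by Minkowski's inequality for $\tau^2$, to $\tau$.

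Suppose that $P(I_g\le1/D)\ge1-\delta$, with $D\ge32/q$ and $\delta\le(q/8)^2$. When $I_g\le1/D$, choose $t$ so that $W=\Delta(u)/t-1$ has $E_u\min\{1,W^2\}\le2/D$. Eq. 16 gives $E_uW^2\le8/(qD)\le1/4$. It follows that $\Lambda\ge t/2>0$ and $\Lambda\ge\tau\sqrt{qD/32}$.

These last two inequalities fail with probability at most $\delta\le q/2$. Applying Eq. 16 to $\tau$ and to $\Lambda$, we find that the positive part of $\Lambda$ satisfies

$$E\Lambda_+\ge\frac q4\sqrt{\frac{qD}{32}}\,\|\tau\|_2,\qquad E\Lambda_+\ge\frac q4\|\Lambda\|_2 .$$

The negative part has mean at most $\sqrt\delta\,\|\Lambda\|_2\le E\Lambda_+/2$. Hence $\sum_jw_j\ge E\Lambda_+/2>0$, and

$$D\le C_\kappa\,\frac{(\sum_jw_j)^2}{w^\top(R\circ R)w}. \tag{17}$$

This proves (a) when $D\ge32/q$. Smaller $D$ are covered by $N_{\rm eff}\ge1$. ∎

For independent neurons, Eq. 15 is maximized by $w=\mathbf 1$, which corresponds to $g_j(\sigma_j)=(\sigma_j-a_j)/v_j$. The factor $1/(a_j(1-a_j))$ is, up to normalization, the modulation $g_1$ tested by Kropff (2007). If instead the rows of $R\circ R$ have equal sums, then $N_{\rm eff}=N^2/\operatorname{tr}R^2$ is the participation ratio of the code.

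We now consider two categories, such as living and non-living things. Each pattern has a uniformly random category $y=\pm1$. Given $y$, neurons fire independently, with

$$P(\xi_j=1\mid y)=\tfrac12(1+\rho_jy),\qquad\tfrac14\le\rho_j\le\tfrac12 .$$

This is an instance of the model with $a_j=\varepsilon=1/2$.

An affine function of $\xi$ is the sum of three orthogonal terms: a constant, a multiple of $y$, and a linear combination of the variables $x_j-\rho_jy$. Given $y$, these variables are independent, centered and bounded, with variances $1-\rho_j^2\ge3/4$. The fourth moment condition therefore holds with an absolute $\kappa$.

Since $R_{jk}=\rho_j\rho_k$ for $j\ne k$,

$$w^\top(R\circ R)w=\sum_j(1-\rho_j^4)w_j^2+\Big(\sum_j\rho_j^2w_j\Big)^2. \tag{18}$$

Replacing $1-\rho_j^4$ by 1 changes this form by a bounded factor. The Sherman–Morrison formula then gives, up to absolute constant factors,

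$$N_{\rm eff}\asymp N-\frac{(\sum_j\rho_j^2)^2}{1+\sum_j\rho_j^4}\asymp1+N\operatorname{Var}_j(\rho_j^2), \tag{19}$$

where the variance is taken across neurons. Below, a neuron is *reliable* if its failure probability is under a sufficiently small absolute constant.

### 4.1 Equally selective neurons

If all $\rho_j$ are equal, then $N_{\rm eff}$ is bounded. By Theorems 1 and 3, **every local rule with even one reliable neuron has $p\le C\log^5N$.** The patterns here are simply random patterns with two levels of mean activity.

Some logarithmic factor in Theorem 1 is necessary. Take $U_i=0$ and $\phi_{ij}=(2\sigma_j-1)\mathbf 1\{\boldsymbol\xi_j=\boldsymbol\xi_i\}$. Given the categories and $\boldsymbol\xi_i$, each other neuron has the same history as $i$ independently, with probability at least $4^{-p}$. If $4^p\le\sqrt N$, then with probability tending to 1 every neuron has two such partners, and Eq. 3 holds. The capacity of local learning thus lies between $c\log N$ and $C\log^5N$.

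The collapse is due to locality. For $p\le cN/\log N$, with probability tending to 1, there are weights $|J_{ij}|\le1$ such that $s_i^\mu\sum_{j\ne i}J_{ij}\xi_j^\mu>1$ for all $i$ and $\mu$.

To see this, note that by the minimax theorem the best margin at neuron $i$ is at least

$$\min_{\|\lambda\|_1=1}\ \sum_{j\ne i}|\lambda\cdot\boldsymbol\xi_j| .$$

A fixed $\lambda\in\mathbb R^p$ on this sphere has a coordinate of modulus at least $1/p$. Given the categories, each summand is therefore at least $1/(2p)$ with probability at least $1/4$, independently over $j$. So the sum is at least $(N-1)/(16p)\ge3$, except with probability $e^{-(N-1)/32}$. The sum is $N$-Lipschitz in $\lambda$, and the $\ell_1$ sphere has a $1/N$-net of at most $(3N)^p$ points. A union bound over the net and over $i$ proves the claim.

### 4.2 Anti-Hebbian weights

Now let half of the neurons have $\rho_j=1/4$ and half have $\rho_j=1/2$. Eq. 19 gives $N_{\rm eff}\asymp N$. By Theorems 2 and 3, for fixed $\delta$ and large $N$, the rule of Eq. 6 stores $c\delta^2N/\log N$ patterns. The second term of Eq. 18 is cancelled by giving the more selective neurons a negative $w_j$.

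This change of sign cannot be avoided. Define the weight of a synapse as $J_{ij}=\phi_{ij}(1;\cdot,\cdot)-\phi_{ij}(0;\cdot,\cdot)$. Call the synapse *Hebbian* if $J_{ij}$ never decreases when an activation of $j$ is moved from a pattern in which $i$ is silent to one in which $i$ fires. Call it *anti-Hebbian* otherwise.

Suppose that all synapses onto a reliable neuron are Hebbian. The modulation of Eq. 14 then has $g_j(1)\ge g_j(0)$, that is, $w_j\ge0$ for all $j$. By Eq. 18, the ratio in Eq. 17 is at most 256. The proof of Theorem 1 then gives $p\le C\log^5N$. **Above this load, every reliable neuron must receive an anti-Hebbian synapse, whatever local rule is used.**

### 4.3 Adding and removing neurons

Kropff (2007) improved storage by adding uninformative neurons and by removing informative ones. In Eq. 15, adding $k$ neurons that are independent of each other and of the rest increases $N_{\rm eff}$ by exactly $k$. Removing neurons never increases $D_\delta$, because it amounts to choosing $g_j=0$ for them. In terms of $D_\delta$, then, any gain from damage is also available from modulation. Removal can be much weaker than modulation: in Section 4.2 no weights $w_j\in\{0,1\}$ make the ratio in Eq. 17 exceed 256, while signed weights make it of order $N$.

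## 5 Discussion

We have reduced the search over local learning rules, for noisy patterns and retrieval with a margin, to the choice of two numbers per neuron. If any local rule works, exchanging two of its stored patterns reveals a weighting of features under which the patterns are nearly equidistant. When popularities are bounded away from 0 and 1, the same weighting makes a one-shot Hebbian rule work at a polylogarithmically smaller load. In that regime, nonlinear or history-dependent synapses can gain at most logarithmic factors, however the features are correlated.

The bounds do not match in every regime. When all neurons are sparse, Theorems 1 and 2 differ by a further factor $1/\max_iv_i$, and Theorem 2 excludes extremely rare neurons. The exact power of $\log N$ remains open, although Section 4.1 shows that it is not zero. We have not treated retrieval without a margin, or attractors that only approximate a stored pattern. We have also taken the modulation as given, rather than learned.

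Finally, Eq. 2 excludes rules that read the post-synaptic field during learning, such as the error-correcting rule of Diederich and Opper (1987). Section 4.1 shows that, in this model, access to information beyond the two activity histories can raise the capacity from polylogarithmic to nearly linear in $N$.
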